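# Exact Minimal Perturbations for Topological Constraints in Local Submodular Random Fields

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Freedman and Lampert proposed to bound the number of components and holes of a segmentation by the smallest $L_\infty$ change of its unary potentials. They proved optimality for energies with unary terms only, and gave a heuristic for pairwise terms. We extend their optimality theorem to all submodular energies that are *local*, meaning additive over non-adjacent regions. This includes every GraphCut energy whose edges belong to the neighborhood that defines connectivity. The optimal perturbation size is a robustness value of the minimum-norm base of the energy, and a perturbation within any $\varepsilon>0$ of it is found in polynomial time. For pairwise energies, one parametric maximum flow and near-linear additional work suffice.

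The result holds on pixels, in any dimension, for a bound on components, or for a bound on holes under the dual locality condition. It holds for both bounds together in the continuous planar setting of the original theorem, where cuts may pass between pixels. On the pixel grid itself, we show that the two bounds together are NP-hard, and that the component bound is NP-hard without locality.

## 1. Introduction

This work is about topological prior knowledge in random field image models. Minimizing a segmentation energy over connected foregrounds is NP-hard, even without pairwise terms [23]. Chen, Freedman and Lampert [8] therefore introduced *minimal perturbation topological prediction* (MPTP): change the unary potentials as little as possible, so that ordinary energy minimization returns the desired topology.

Their main result [8, Theorem 3] concerns a function on the plane. The $L_\infty$ distance to a function whose zero sublevel set has at most $\beta_0$ components and $\beta_1$ holes is the largest robustness of a superfluous feature. This applies to a random field when prediction amounts to thresholding, that is, when the pixels do not interact. With interactions, changing one potential can flip many labels, and a path dug through the unary terms can be erased by the smoothness term. For this case [8] gives an iteration without an optimality guarantee, and lists higher order potentials and higher dimensions as future work.

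Our contributions are the following.

1) We solve MPTP exactly for a bound on the number of components, for every local submodular energy on every graph. The same holds for a bound on the number of holes, or cavities, on grids of any dimension, if the energy is local for the background (Theorem 3).

2) For piecewise linear regions in the plane we solve the problem exactly with both bounds, again for every local submodular energy (Theorem 4). Without interactions this is the piecewise linear case of [8, Theorem 3].

3) We show that both restrictions are needed unless P = NP. On pixels, the problem with both bounds has no finite approximation factor. Without locality, the component bound has no constant factor (Theorem 2).

4) Suppose both bounds, with $\beta_0\ge1$, are imposed on the pixels at *all* thresholds, and the energy is local for foreground and background. We give a factor 2 approximation (Theorem 5), which is best possible unless P = NP.

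As in [8], the optimum is an infimum. "Exactly" means that we compute its value, and a solution that exceeds it by at most any prescribed $\varepsilon>0$.

### 1.1. Related Work

The closest results simplify a function whose values can be changed directly. After [12, 3], Bauer, Lange and Wardetzky [5] minimized the number of critical points of a function on a surface within an $L_\infty$ tolerance, which treats all thresholds at once. Our use of a spanning tree in Section 3.2 follows [3, 5]. Gray et al. [15] allow only the vertex heights of a terrain to move. They minimize the number of minima, or of maxima, by flooding, and prove that minimizing both is NP-hard. The flooding in Section 3.1 is of this kind, and is known in morphology as the $h$-minima transform [24]. Simplification in $\mathbb R^3$ is NP-hard [2]. Recent work treats graph signals [9] and cancellations in middle dimensions [18]. In none of these does an energy minimization stand between the perturbation and the shape.

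Inverse optimization [1] finds the smallest change of costs that makes a *given* solution optimal. In MPTP the solution is not given. Later segmentation methods, such as [17, 19], use persistence in a loss or penalty and do not compute minimal perturbations.

We rely on Fujishige's minimum-norm base [13] and on its relation to parametric cuts and total variation [16, 7, 4]. The reduction in Section 4.1 adapts the one used for Yin-Yang puzzles [10], and is a pixel counterpart of the hardness result of [15]. What is new here is that optimal simplification can be carried out on the minimum-norm base and transferred to the unary potentials without loss. We know of no earlier exact algorithm for MPTP with pairwise terms.

## 2. Prediction with Topological Constraints

Let $V$ be a set of $n$ nodes. We identify a binary labeling with its foreground $Y\subseteq V$ and write $x(Y)=\sum_{i\in Y}x_i$ for $x\in\mathbb R^V$. All norms are $L_\infty$ norms. The energy is
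$$E_\mu(Y)=\mu(Y)+F(Y),$$
where $\mu$ holds the unary potentials and $F$ is submodular with $F(\emptyset)=0$. In the *pairwise* case, $F(Y)$ is the sum of weights $\eta_{ij}\ge0$ over the pairs $\{i,j\}$ with exactly one node in $Y$.

For a threshold $s\in\mathbb R$, let $P_\mu(s)$ be the largest minimizer of $E_\mu(Y)-s|Y|$. It exists because the minimizers of a submodular function are closed under union. The *prediction* is $P_\mu(0)$. We use the following known result.

**Theorem 1** (Minimum-norm base [13]; see also [4])**.** *There is a unique $u\in\mathbb R^V$ such that $u(Y)\le E_\mu(Y)$ for all $Y$, with equality on every set*
$$S(a):=\{i\in V:u_i\le a\},\qquad a\in\mathbb R.$$
*It can be computed by $O(n)$ submodular minimizations, hence in polynomial time given an evaluation oracle.*

We call $u$ the *effective potential*. If $F=0$, then $u=\mu$. In the pairwise case $u$ minimizes $\frac12\sum_i(u_i-\mu_i)^2+\sum\eta_{ij}|u_i-u_j|$, and one parametric maximum flow computes it [14, 16, 7].

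### 2.1. Encoding topology and locality

A graph $G$ on $V$ defines foreground connectivity, and $b_0(Y)$ is the number of components of $G[Y]$. We call $F$ **local** if
$$F(X\cup X')=F(X)+F(X') \tag{1}$$
whenever $X,X'$ are disjoint and no edge of $G$ joins them.

When we count holes of pixel sets, $V$ is a box in $\mathbb Z^d$, and a second graph $\bar G$ defines background connectivity. Both graphs are then assumed to contain all axis-parallel unit edges. A *hole* of $Y$ is a component of $\bar G[V\setminus Y]$ without a border pixel, and $b_1(Y)$ is the number of holes. For $d=3$ these are the cavities. We call $F$ **co-local** if
$$F(V\setminus(X\cup X'))+F(V)=F(V\setminus X)+F(V\setminus X') \tag{2}$$
whenever $X,X'$ are disjoint and no edge of $\bar G$ joins them. The *standard grid*, used in [8], has $d=2$, the 4-neighborhood as $G$ and the 8-neighborhood as $\bar G$.

A sum of submodular potentials on cliques of $G$ is local, since a clique meets at most one of $X,X'$. Likewise, such a sum on cliques of $\bar G$ is co-local. Local energies can also have unbounded order. An example is a reward for containing all of a connected superpixel.

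A set satisfies $\mathrm{TP}_{\beta_0,\beta_1}$ if $b_0\le\beta_0$ and $b_1\le\beta_1$. A bound $\infty$ is no constraint.

**Problem 1** (MPTP on pixels [8])**.** *Find the infimum of $\|\hat\mu-\mu\|$ subject to $P_{\hat\mu}(0)$ satisfying $\mathrm{TP}_{\beta_0,\beta_1}$.*

In the *all-threshold version*, $P_{\hat\mu}(s)$ must satisfy the constraint for every $s$. For pairwise energies this constrains all sublevel sets of the total variation restoration of $\hat\mu$.

The value of Problem 1 does not depend on our rule for ties. Any minimizer $Y$ becomes the unique one if we subtract $\varepsilon$ from the potentials on $Y$ and add $\varepsilon$ elsewhere.

Theorem 3 of [8] concerns regions in the plane, so we also formulate that setting. Let $K$ be a finite connected complex of points, segments and convex polygons in $\mathbb R^2$, with vertex set $V$ and edge graph $G$. Examples are a triangulation, or the unit squares spanned by the pixel centers. For a compact polyhedron in the plane, $b_0$ counts its components, and $b_1$ counts its holes, the bounded components of its complement. We identify subcomplexes with their point sets.

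Choose a point in the relative interior of each cell, and subdivide $K$ barycentrically at these points. For a function $\psi$ on the cells, let $I\psi$ take the value $\psi(\sigma)$ at the point of $\sigma$ and be linear on each simplex of the subdivision. We extend the effective potential to $K$ by
$$\phi=I\psi,\qquad \psi(\sigma)=\max\{u_i: i\text{ is a vertex of }\sigma\}.$$

**Problem 2** (MPTP in the plane)**.** *Find the infimum of $\max\{\|\hat\mu-\mu\|,\|\hat\phi-\phi\|\}$ over all $\hat\mu\in\mathbb R^V$ and continuous piecewise linear $\hat\phi$ on $K$, such that the region $O=\{\hat\phi\le0\}$ satisfies $\mathrm{TP}_{\beta_0,\beta_1}$ and $O\cap V=P_{\hat\mu}(0)$.*

Thus the region must have the desired topology, and the pixels it covers must minimize the perturbed energy. For $F=0$ the second condition is met by taking $\hat\mu=\hat\phi|_V$, and what remains is the problem of [8, Theorem 3].

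The next theorem limits what an algorithm can achieve. We prove it in Section 4.

**Theorem 2.** *On the standard grid, it is NP-hard to distinguish between the following values.*

*(a) Value $0$ and value at least $1$, in Problem 1 for $\mathrm{TP}_{1,0}$ with $F=0$.*

*(b) Value at most $1/2$ and value at least $1$, in the all-threshold version for $\mathrm{TP}_{1,0}$ with $F=0$.*

*(c) Value at most $4/N$ and value at least $2$, for any fixed integer $N\ge3$, in Problem 1 for $\mathrm{TP}_{1,\infty}$ with pairwise terms on the 8-neighborhood.*

## 3. The Algorithm

We first collect the topological tools. Let $A\subseteq B$ be two node sets, or two compact polyhedra in the plane. We define two operations.

- $\operatorname{keep}(A,B)$ is the union of the components of $B$ that meet $A$. Their number is $b_0(A,B)$.
- $\operatorname{seal}(A,B)$ is $A$ together with those of its holes that are contained in $B$. The number of remaining holes is $b_1(A,B)$.

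Both sets lie between $A$ and $B$, and both grow when $A$ or $B$ grows. For seal, this is because its complement consists of the points that are joined, outside $A$, to the complement of $B$ or to the border. In the plane, infinity plays the role of the border.

**Lemma 1.** *If $A'\subseteq A\subseteq B\subseteq B'$, then $b_k(A',B')\le b_k(A,B)$ for $k=0,1$. In particular, $b_k(Y)\ge b_k(A,B)$ whenever $A\subseteq Y\subseteq B$.*

*Proof.* A component of $B'$ that meets $A'$ contains a component of $B$ that meets $A$. A hole $H$ of $A'$ that is not contained in $B'$ has a point outside $B$. The background component of $A$ at that point lies in $H$, so it is a hole of $A$ not contained in $B$. The last claim follows from $b_k(Y,Y)=b_k(Y)$. ∎

By Lemma 1, $b_k(S(-t),S(t))$ is nonincreasing in $t$, and it vanishes for large $t$. We put
$$\rho_k:=\inf\{t\ge0:\ b_k(S(-t),S(t))\le\beta_k\}. \tag{3}$$
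In the terms of [6, 8], this is the $(\beta_k+1)$-th largest robustness of a component or hole of $S(0)$, or $0$ if there are fewer features. The difference is that robustness is measured on $u$ instead of $\mu$.

Next we relate changes of $u$ to changes of $\mu$. The function
$$R(Y):=E_\mu(Y)-u(Y)$$
is submodular and nonnegative. Call $Y$ *tight* if $R(Y)=0$. Every $S(a)$ is tight, including $V$. For any $\hat\mu$ and $s$,
$$E_{\hat\mu}(Y)-s|Y|=R(Y)+w(Y),\qquad w_i:=u_i+\hat\mu_i-\mu_i-s. \tag{4}$$
The following lemma is the usual comparison principle for submodular minimization.

**Lemma 2.** *If $\|\hat\mu-\mu\|\le t$, then $S(s-t)\subseteq P_{\hat\mu}(s)\subseteq S(s+t)$ for all $s$.*

*Proof.* Let $Y=P_{\hat\mu}(s)$. For tight $Z$ we have $R(Y\cap Z)+R(Y\cup Z)\le R(Y)$, so each of the two terms is at most $R(Y)$.

Outside $S(s+t)$ we have $w>0$. If $Y\not\subseteq S(s+t)$, then $Y\cap S(s+t)$ has a strictly smaller value in (4), a contradiction. On $S(s-t)$ we have $w\le0$. Hence $Y\cup S(s-t)$ is also a minimizer, and it equals $Y$ because $Y$ is the largest one. ∎

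Not every set between these two bounds is the prediction of such a perturbation, but every tight one is. Call a family $(Y_s)_{s\in\mathbb R}$ a *$t$-family* if it is nondecreasing and right-continuous in $s$, and $S(s-t)\subseteq Y_s\subseteq S(s+t)$ for all $s$. Its *lift* is
$$\hat\mu:=\mu+\hat u-u,\qquad \hat u_i:=\min\{s:i\in Y_s\}. \tag{5}$$

**Lemma 3.** *The lift of a $t$-family of tight sets satisfies $\|\hat\mu-\mu\|\le t$ and $P_{\hat\mu}(s)=Y_s$ for all $s$.*

*Proof.* From $i\in S(u_i)\subseteq Y_{u_i+t}$ and $i\in Y_{\hat u_i}\subseteq S(\hat u_i+t)$ we get $|\hat u_i-u_i|\le t$.

In (4) we now have $w_i=\hat u_i-s$, so $Y_s=\{w\le0\}$. This set minimizes $w(Y)$, and being tight it also minimizes $R(Y)$. Therefore it minimizes the sum, and every minimizer of the sum minimizes $w(Y)$. Every such set is contained in $\{w\le0\}$. ∎

Locality enters only through the next lemma.

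**Lemma 4.** *Let $A\subseteq B\subseteq V$. If $F$ is local and $B$ is tight, then $\operatorname{keep}(A,B)$ is tight. If $F$ is co-local and $A$ is tight, then $\operatorname{seal}(A,B)$ is tight.*

*Proof.* $R$ differs from $F$ by unary terms, so it inherits (1) or (2).

Take $X=\operatorname{keep}(A,B)$ and $X'=B\setminus X$. Then (1) gives $R(X)+R(X')=R(B)=0$, and both terms are nonnegative.

For the second claim, let $X$ be the union of the sealed holes and $X'=V\setminus(A\cup X)$. Then (2) gives $R(V\setminus X)+R(V\setminus X')=R(A)+R(V)=0$. Hence $V\setminus X'=\operatorname{seal}(A,B)$ is tight. ∎

All families below are functions of finitely many sets $S(s+c)$, so they are right-continuous step functions of $s$.

### 3.1. Bounding components or holes on pixels

Given a budget $t\ge0$, the algorithm computes $u$ and returns the lift of one of two families.

**Case 0, COMPONENTS:** $Y_s=\operatorname{keep}(S(s-t),S(s+t))$.

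**Case 1, HOLES:** $Y_s=\operatorname{seal}(S(s-t),S(s+t))$.

**Theorem 3.** *Let $F$ be submodular. Let $k=0$ and $F$ be local on an arbitrary graph, or let $k=1$ and $F$ be co-local on a box in $\mathbb Z^d$. The output of Case $k$ satisfies $\|\hat\mu-\mu\|\le t$ and, simultaneously for all $s$,*
$$b_k(P_{\hat\mu}(s))=b_k(S(s-t),S(s+t))=\min_{\|\mu'-\mu\|\le t}b_k(P_{\mu'}(s)). \tag{6}$$
*Consequently, Problem 1 with the single bound $b_k\le\beta_k$ has value $\rho_k$, and the output is feasible for every $t>\rho_k$.*

*Proof.* Since keep and seal are monotone, $(Y_s)$ is a $t$-family. Its members are tight by Lemma 4. Lemma 3 gives the norm bound and $P_{\hat\mu}(s)=Y_s$, which is the first equality in (6).

By Lemma 2, every competing set $P_{\mu'}(s)$ lies between $S(s-t)$ and $S(s+t)$. Lemma 1 then gives the second equality. The last statement follows from (6) at $s=0$ and from (3). ∎

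**Runtime.** In Case 0,
$$\hat u_i=\min_\pi\ \max\Big\{u_j+t,\ \max_{l\in\pi}u_l-t\Big\},$$
where $\pi$ ranges over the paths of $G$ from any node $j$ to $i$, including the trivial path. In Case 1,
$$\hat u_i=\max_\pi\ \min\Big\{u_j-t,\ \min_{l\in\pi}u_l+t\Big\},$$
where $\pi$ is a path of $\bar G$, and the term $u_j-t$ is omitted if $j$ is a border pixel. Both are bottleneck path problems, solved by one run of Dijkstra's algorithm.

The count in (3) is constant between consecutive values of $|u_i|$, so $\rho_k$ is found by binary search. After $u$ is known, the total work is $O((n+m)\log n)$, where $m$ is the number of edges of the graph used.

**Intuition.** The vector $u$ is the landscape that remains after the interactions have acted. Take a path of three nodes with $\mu=(-5,6,-5)$ and $\eta=2$ on both edges, and ask for one component. Judged by $\mu$, as in [8], removing an end node looks cheaper than merging the two. But $u=(-3,2,-3)$. Removal in fact costs $3$, while merging costs $2$, which is optimal.

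### 3.2. Bounding both in the plane

Let $K_a=\{\sigma:\psi(\sigma)\le a\}$, the subcomplex induced by $S(a)$. In this section $\rho_k$ is defined by (3) with $K_{\pm t}$ in place of $S(\pm t)$.

We use two standard facts. First, if a cell function $\psi'$ does not decrease from a face to a cell containing it, then $\{I\psi'\le a\}$ deformation retracts onto the subcomplex $\{\psi'\le a\}$ (cf. [5, Section 2.3]). Second, for compact polyhedra in the plane, $b_k(A,B)$ is the rank of $H_k(A)\to H_k(B)$. For $k=1$ this is Alexander duality. Together they give
$$b_k(\{\phi\le a\},\{\phi\le a'\})=b_k(K_a,K_{a'})\qquad(a\le a'). \tag{7}$$

The algorithm takes $Y_s$ and $\hat\mu$ from Case 0. It computes a minimum spanning tree $T$ of $G$ for the edge weights $\psi$, and forms
$$L_s:=\operatorname{seal}(K_{s-t},K_{s+t})\ \cup\ T[Y_s],$$
where $T[Y_s]$ is the subforest induced by $Y_s$. It returns $\hat\mu$ and $\hat\phi=I\hat\psi$, where $\hat\psi(\sigma)=\min\{s:\sigma\subseteq L_s\}$.

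**Theorem 4.** *Let $F$ be submodular and local for the edge graph of $K$. For every $t\ge0$ the output satisfies $\|\hat\mu-\mu\|\le t$ and $\|\hat\phi-\phi\|\le t$. For all $s$ and both $k=0,1$,*
$$\{\hat\phi\le s\}\cap V=P_{\hat\mu}(s),\qquad b_k(\{\hat\phi\le s\})=b_k(K_{s-t},K_{s+t}).$$
*No piecewise linear function within distance $t$ of $\phi$ has fewer components or fewer holes at any threshold. Consequently, Problem 2 has value $\max\{\rho_0,\rho_1\}$, and the output is feasible for every larger $t$.*

*Proof.* Fix $s$, and write $A=K_{s-t}$, $B=K_{s+t}$ and $Y=Y_s$. By Kruskal's algorithm, $T\cap K_a$ consists of one spanning tree for each component of $K_a$, for every $a$.

*Vertices.* A hole of $A$ that is contained in $B$ is a union of open cells, and its boundary is nonempty and lies in $A$. Hence $\operatorname{seal}(A,B)$ is a subcomplex of $\operatorname{keep}(A,B)$. The latter is the subcomplex induced by $Y$. Thus
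$$A\cup T[Y]\subseteq L_s\subseteq\operatorname{keep}(A,B)\subseteq B,$$
and the vertex set of $L_s$ is exactly $Y$.

*Components.* The forest $T[Y]$ contains a spanning tree of each component of $\operatorname{keep}(A,B)$. Therefore $b_0(L_s)=b_0(A,B)$.

*Holes.* A plane complex has Euler characteristic $\chi=b_0-b_1$. The forest $A\cap T$ has $b_0(A)$ components, so
$$\chi(A\cup T)=\chi(A)+1-b_0(A)=1-b_1(A).$$
Since $A\cup T$ is connected, $b_1(A\cup T)=b_1(A)$. So the complements of $A$ and of $A\cup T$ have equally many components.

Each component $H$ of $\mathbb R^2\setminus A$ is open, so $H\setminus T$ is nonempty and dense in $H$. By the equality of the counts, every $H\setminus T$ is connected. The set $H\setminus T[Y]$ lies between $H\setminus T$ and its closure, so it is connected too. The complement of $L_s$ is the disjoint union of the open sets $H\setminus T[Y]$ over the unsealed $H$. Hence $b_1(L_s)=b_1(A,B)$.

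*The function.* The subcomplexes $L_s$ grow with $s$ and lie between $K_{s-t}$ and $K_{s+t}$. As in Lemma 3, $|\hat\psi-\psi|\le t$ on every cell, and so $\|\hat\phi-\phi\|\le t$. Since $\{\hat\psi\le s\}=L_s$ is a subcomplex for every $s$, the set $\{\hat\phi\le s\}$ deformation retracts onto $L_s$. It contains exactly the nodes of $Y_s$. By the proof of Theorem 3, $Y_s=P_{\hat\mu}(s)$ and $\|\hat\mu-\mu\|\le t$.

*Optimality.* If $\|\phi'-\phi\|\le t$, then $\{\phi\le s-t\}\subseteq\{\phi'\le s\}\subseteq\{\phi\le s+t\}$. Lemma 1 and (7) give $b_k(\{\phi'\le s\})\ge b_k(A,B)$. Taking $s=0$ yields the value of Problem 2. ∎

The values $\hat\psi$ are again bottleneck path values. For seal one uses the incidence graph of the cells, with the components of $\mathbb R^2\setminus K$ as extra cells of value $+\infty$. After $u$ is known, the work is $O(n\log n)$.

If $K$ is a triangulation, Problem 2 has the same value when $\phi$ is replaced by the linear interpolant of $u$. Indeed, choosing the point of each cell close to its highest vertex brings the two functions arbitrarily close, and does not affect $\rho_0$ or $\rho_1$. With $F=0$ we thus recover [8, Theorem 3] for every piecewise linear function on a polygonal domain.

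**Intuition.** Connecting components requires pixels to change their label, and Lemma 4 says that the energy permits this. Opening a hole only requires a slit between pixel centers, which the energy does not see. The bound on holes therefore refers to the region $O$. The pixel set $O\cap V$ obeys the component bound, but may have more holes. By Theorem 2(a), an efficient exact algorithm cannot avoid this unless P = NP.

### 3.3. Bounding both on pixels, at all thresholds

Let $V$ be a box and $\beta_0\ge1$. Let $\tau$ be the least $t\ge0$ such that
$$b_k(S(a),S(a+2t))\le\beta_k\qquad\text{for all } a\in\mathbb R \text{ and } k=0,1. \tag{8}$$
Both counts vanish when $S(a)=\emptyset$. By Lemma 1 it therefore suffices to test $a\in\{u_i: i\in V\}$. For these $a$ the counts are right-continuous in $t$ and change only when $2t$ is a difference of two entries of $u$. Condition (8) holds for large $t$. So $\tau$ exists and can be computed in polynomial time.

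The algorithm removes components first and seals holes afterwards, in the manner of [22]. It returns the lift of
$$W_s=\operatorname{seal}(X_s,S(s+2\tau)),\qquad X_s=\operatorname{keep}(S(s-2\tau),S(s)).$$

**Theorem 5.** *Let $F$ be submodular, local and co-local on a box in $\mathbb Z^d$, and let $\beta_0\ge1$. The output is feasible for the all-threshold version of Problem 1, and $\|\hat\mu-\mu\|$ is at most twice the optimum. Unless P = NP, no polynomial algorithm guarantees a constant factor below 2.*

*Proof.* By Lemmas 1 and 2, a feasible perturbation of size $t$ implies (8). So the optimum is at least $\tau$.

The family $(W_s)$ is a $2\tau$-family, and its members are tight by two applications of Lemma 4. By Lemma 3, $\|\hat\mu-\mu\|\le2\tau$ and $P_{\hat\mu}(s)=W_s$.

Sealing creates no new component. Indeed, an axis-parallel walk from a pixel of a hole of $X_s$ stays in that hole until it enters $X_s$, and this walk is a path of $G$. Using Lemma 1 and (8), we obtain
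$$b_0(W_s)\le b_0(X_s)=b_0(S(s-2\tau),S(s))\le\beta_0,$$
$$b_1(W_s)=b_1(X_s,S(s+2\tau))\le b_1(S(s),S(s+2\tau))\le\beta_1.$$
The last claim is Theorem 2(b). ∎

## 4. Hard Instances

We now prove Theorem 2. A planar graph of maximum degree 4 has a crossing-free drawing of polynomial size, with vertices on grid points and edges along grid lines, and one can be found in polynomial time [21]. Loops and parallel edges are handled by subdividing them. In both reductions, $V$ is a box that contains the drawing with a margin.

### 4.1. Both bounds on pixels

To *break* a vertex of a multigraph is to replace it by one leaf for each incident edge end. It is NP-complete to decide whether a planar 4-regular multigraph $M$ can be turned into a tree by breaking some of its vertices [11].

*Proof of Theorem 2(a,b).* Draw $M$ and scale the drawing by 4. Let $B$ be the set of pixels on the drawing, and let $A$ be $B$ without the pixels of the vertices of $M$. Put $\mu=-1$ on $A$, $\mu=0$ on $B\setminus A$, and $\mu=1$ elsewhere.

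Let $A\subseteq Y\subseteq B$. The graph $G[Y]$ is a subdivision of the multigraph obtained by breaking the vertices outside $Y$. As $Y$ contains no $2\times2$ block, Euler's formula gives $b_0(Y)-b_1(Y)=|Y|-e$, where $e$ is the number of edges of $G[Y]$. Hence $Y$ satisfies $\mathrm{TP}_{1,0}$ if and only if that multigraph is a tree.

If $\|\hat\mu-\mu\|<1$, then $A\subseteq P_{\hat\mu}(0)\subseteq B$. So for a no-instance, both versions have value at least 1.

For a yes-instance, let $Y$ correspond to a tree. Adding any $\varepsilon>0$ at the broken vertices makes $Y$ the prediction, which proves (a). For (b), take $\hat\mu=-1/2$ on $Y$ and $\hat\mu=1/2$ elsewhere. Then $\|\hat\mu-\mu\|=1/2$, and the only sublevel sets are $\emptyset$, $Y$ and $V$. All three satisfy $\mathrm{TP}_{1,0}$. ∎

This does not contradict [8, Theorem 3] as a statement about functions on the plane. It shows that the statement with both bounds does not transfer to pixel labelings.

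### 4.2. Connectivity without locality

It is NP-complete to decide whether a planar digraph of total degree at most 3 has a Hamiltonian cycle [20].

*Proof of Theorem 2(c).* We may assume that there are no loops and that all in-degrees and out-degrees are positive. Every vertex then has a unique entering arc or a unique leaving arc. Such an arc $(p,q)$ lies on every Hamiltonian cycle. Replace one such arc by $(p,q')$ and $(p',q)$, with new vertices $p',q'$, and call the result $D$. The original digraph is Hamiltonian if and only if $D$ has a Hamiltonian path.

At each vertex of degree 3, exactly two arcs both enter or both leave. We say that they *conflict*. A weakly connected spanning subgraph without conflicts is a directed path or cycle, and $p'$ rules out a cycle. Such subgraphs are therefore exactly the Hamiltonian paths of $D$.

*Layout.* Draw $D$ and scale by 3. Suppose two conflicting arcs meet their vertex at a right angle. The unused direction at that vertex is opposite to one of the two arcs. Reroute the first unit segment of the other arc around the three remaining sides of the unit square that it spans with the unused direction. Now conflicting arcs always meet their vertex from opposite sides. Scale again by $N+3$.

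At a vertex of degree at most 2, the *hub* is the pixel of the vertex. At a vertex of degree 3, choose coordinates with the vertex at $(0,0)$, the conflicting arcs horizontal, and the third arc above. Delete $(0,0)$, let the hub be $\{(-1,1),(0,1),(1,1)\}$, and call $(0,-1)$ the *guard*. The remaining pixels of each arc form its *wire*, a path of at least $N$ pixels. All other pixels are *unused*.

Among hubs, wires and guards, the only 4-adjacencies between different pieces join a wire to the hubs at its two ends. In particular, all four neighbors of a guard are unused. The guard is diagonally adjacent to the end pixels $(\pm1,0)$ of the two conflicting wires.

*Energy.* Let $\operatorname{viol}(Y)$ count the hub pixels outside $Y$, the unused pixels in $Y$, and the pairs of consecutive wire pixels with different labels. At a vertex $v$ of degree 3, let $g_v,x_v,x'_v\in\{0,1\}$ be the labels of the guard and of the pixels $(\pm1,0)$. Up to an additive constant, define
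$$E_\mu(Y)=7n\operatorname{viol}(Y)+\sum_v\big(|x_v-g_v|+|x'_v-g_v|-x_v-x'_v\big).$$
This is a pairwise energy with nonnegative weights on the 8-neighborhood. The summand of $v$ equals $2g_v(1-x_v-x'_v)$.

Between any two labelings, the sum differs by at most $4n$, and a perturbation of size at most 2 contributes a difference of at most $2n$. Under such a perturbation, every minimizer therefore has $\operatorname{viol}=0$.

*No-instances.* Suppose $\|\hat\mu-\mu\|<2$ and $Y=P_{\hat\mu}(0)$ is connected. Then $Y$ consists of all hubs and some whole wires. It contains no guard, since a guard would be isolated. If $Y$ contained two conflicting wires, adding their guard would change $E_\mu$ by $-2$, and so would decrease $E_{\hat\mu}$. Hence the wires of $Y$ form a Hamiltonian path. For a no-instance, the value is therefore at least 2.

*Yes-instances.* Let $Y$ consist of the hubs and the wires of a Hamiltonian path. For $4/N<t\le2$, obtain $\hat\mu$ by subtracting $t$ on $Y$ and adding $t$ elsewhere.

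Let $Z\ne Y$ with $\operatorname{viol}(Z)=0$. All summands vanish for $Y$. For $Z$, the summand of $v$ is at least $-2$, and it is negative only if $Z$ contains both conflicting wires at $v$. One of these then lies in $Z\setminus Y$. A wire has two ends and at least $N$ pixels, so
$$E_{\hat\mu}(Z)-E_{\hat\mu}(Y)=E_\mu(Z)-E_\mu(Y)+t\,|Z\triangle Y|\ \ge\ (t-4/N)\,|Z\triangle Y|>0.$$
Thus the connected set $Y$ is the unique minimizer, and the value is at most $4/N$. ∎

## 5. Extensions and Outlook

Theorems 2(c) and 3 suggest a rule for modeling: measure connectivity in a neighborhood that contains the pairwise terms. The natural image experiments of [8] combine 8-neighborhood potentials with 4-connectivity, which is NP-hard for general weights. With 8-connectivity, the same energies are solved exactly by Theorem 3.

Our results are theoretical, and we have not measured segmentation accuracy. Optimal $L_\infty$ perturbations are far from unique. By Lemma 3, any tight set between $S(-t)$ and $S(t)$ with the right topology also solves Problem 1 within budget $t$: use it as $Y_0$, with $Y_s=Y_0\cap S(s+t)$ for $s<0$ and $Y_s=Y_0\cup S(s-t)$ for $s\geq 0$. Choosing well among these sets is a natural next question. We also leave open multi-label Potts energies, and bounds on the number of tunnels in volumes, where [2] suggests that further assumptions will be needed.
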